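\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the SDE Approximations\\ for RMSprop and Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square root scaling rule for RMSprop and Adam rests on a theorem of Malladi, Lyu,
Panigrahi and Arora: each algorithm is an order-1 weak approximation of a Stochastic
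Differential Equation (SDE). The known argument is long, and it imports a theorem on the
smooth dependence of SDE solutions on their initial point. This paper gives a short proof,
with the same hypotheses and rate, in which the SDE is never differentiated in its initial
point. We compare both the algorithm and the SDE with an Euler chain driven by coin flips,
whose derivatives are controlled all at once by the chain rule and Cauchy--Schwarz. The proof
also closes a gap in the original one, which treats the drifts as globally Lipschitz although
in general they are not.
\end{abstract}

\section{Introduction}

Training with a larger batch requires new hyperparameters, and SDE approximations suggest how
to choose them: keep the limiting SDE fixed. For RMSprop \citep{rmsprop} and Adam
\citep{adam}, \citet{malladi} identified that SDE and deduced that the learning rate $\eta$
should grow like the square root of the batch size. Their main result (Theorems 4.2 and 4.5,
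formally C.2 and D.2) says that expectations under the algorithm and under the SDE differ by
at most $C\eta^2$ during $T/\eta^2$ steps.

Their proof sums one-step errors of the function $x\mapsto\E[g(X_t)\mid X_s=x]$, and so needs
bounds on four derivatives of this function. These bounds are the hard part. They are taken
from \citet[Proposition 25]{li2019}, in a time-dependent form whose proof is not written out.
The argument has thirteen lemmas and treats the two algorithms separately. Moreover, the
imported bounds assume a globally Lipschitz drift, and this fails for Adam, and for RMSprop
already on a quadratic loss (Remark~\ref{rem:gap}).

Our contributions are as follows.
\begin{enumerate}
\item We remove the regularity theory of SDEs from the proof. The only functions whose
derivatives must be propagated are finite averages of compositions of explicit maps. One
inequality bounds all orders together (Lemma~\ref{lem:deriv}).
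\item We prove a comparison theorem for two discrete-time processes from three short lemmas
(Theorem~\ref{thm:compare}). It allows the derivative of the drift to grow linearly, as it
does for these algorithms.
\item We deduce the full theorem for both algorithms from one joint computation
(Theorem~\ref{thm:main}), including the random state that Adam reaches after its initial
phase. From stochastic calculus we use only It\^o's formula and the textbook existence theorem
with its moment bounds.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Squares, square roots and quotients of vectors, like the product $\odot$, act on each
coordinate. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and
$\br{x}=(1+|x|^2)^{1/2}$. The algorithms and assumptions are those of \citet{malladi}.

\begin{definition}[RMSprop and Adam]
Given stochastic gradients $\bg_k\in\R^d$, let $v_{k+1}=\beta_2v_k+(1-\beta_2)\bg_k^2$.
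RMSprop sets $\theta_{k+1}=\theta_k-\eta\,\bg_k/(\sqrt{v_k}+\epsilon)$. Adam sets
\[
m_{k+1}=\beta_1m_k+(1-\beta_1)\bg_k,\qquad
\theta_{k+1}=\theta_k-\eta\,\frac{\sqrt{1-\beta_2^k}}{1-\beta_1^{k+1}}\cdot
\frac{m_{k+1}}{\sqrt{v_k}+\epsilon\sqrt{1-\beta_2^k}} .
\]
Here $\beta_1,\beta_2\in[0,1)$.
\end{definition}

\subsection{Gradient Oracle and Assumptions}

\begin{definition}[Admissible Oracle]\label{def:oracle}
At noise scale $\sigma$ the oracle returns $\bg_k=\nabla f(\theta_k)+\sigma z_k$. Given the
past, $z_k$ has a law $\mathcal Z_\sigma(\theta_k)$ with mean $0$ and covariance
$\Sigma(\theta_k)$. We call the oracle \emph{admissible} if the following hold for
$z\sim\mathcal Z_\sigma(\theta)$, uniformly in $\sigma$.
\begin{itemize}
\item \emph{Well-behaved:} $\nabla f$ and $\Sigma^{1/2}$ are smooth and Lipschitz,
$\Sigma^{1/2}$ is bounded, and their derivatives of order at most $4$ grow at most
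polynomially.
\item \emph{Low skewness:} $|\E z^{\otimes3}|\le K_3(\theta)/\sigma$, where $K_3$ grows at
most polynomially.
\item \emph{Bounded moments:} $\E|z|^p\le C_p\br{\theta}^p$ for every $p\ge2$.
\end{itemize}
\end{definition}

\subsection{Test Functions and Error Terms}

Test functions lie in $G^4$, the class of $C^4$ functions whose derivatives of orders
$0,\dots,4$ grow at most polynomially. Throughout, $T>0$ is fixed, $h=\eta^2<\min(1,T)$ and
$N=\lfloor T/h\rfloor$. Constants $C$ may change from line to line, but do not depend on
$\eta$, on time indices, or on the point $x$.

For a random variable $R$, we write
\[
R=\cO(\eta^a)\quad\text{if}\quad \|R\|_{L^p}\le C_p\,\eta^a\ \text{ for every } p<\infty,
\]
uniformly in $\eta$ and the time indices. Such bounds multiply, by H\"older's inequality, and
survive conditional expectation. A function of polynomial growth maps $\cO(1)$ to $\cO(1)$.

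\section{Related Work}

\paragraph{SDE Approximations of Optimizers.}
Summing one-step Taylor errors goes back to \citet{lindeberg}, and for SDE schemes to
\citet{milstein} and \citet{talay}. \citet{li2019} developed this method for stochastic
gradient algorithms. We keep that outline. From \citet{malladi} we also keep the lower bound
on the second-moment estimate, which allows the square root to be smoothed, and the use of low
skewness to cancel terms of order $\eta^3$. Later work obtains other scalings and second-order
models \citep{compagnoni,callisti} within the framework of \citet{li2019}. We know of no
earlier simplification of the theorem considered here.

\paragraph{Derivatives of Discrete Semigroups.}
The closest argument is that of \citet{feng}, who differentiate the semigroup of SGD instead
of that of its SDE. They assume bounded derivatives, and their Jacobians are within $Ch$ of
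the identity, so the triangle inequality suffices. Here the Jacobians fluctuate at scale
$\sqrt h$. Also, the algorithm itself cannot be differentiated, since
$\mathcal Z_\sigma(\theta)$ need not even be continuous in $\theta$. We therefore
differentiate a third process, the simplified weak Euler scheme \citep[Section 14.1]{kp}.
Regularity of approximating semigroups is also used by \citet{alfonsi}. Estimating a sum of
squared derivatives is the idea of Bernstein's method; see \citet{gk} for mesh-independent
estimates for finite-difference schemes.

\paragraph{Drifts That Are Not Lipschitz.}
\citet{cox} and \citet{chak} offset unbounded derivatives of the coefficients with exponential
Lyapunov functions whose exponent varies in time. We use an elementary discrete form of this
idea. Discarding rare trajectories appears in \citet{mt}, and our Lemma~\ref{lem:tails} is an
exponential supermartingale bound in the style of \citet{freedman}.

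\section{SDEs for RMSprop and Adam}

\subsection{Warm-Up: One Derivative in One Dimension}

Consider $dX=b(X)\,dt+S(X)\,dW$ on $\R$, with $b'$ and $S'$ bounded. One Euler step with a
fair sign $\xi$ is $F(x)=x+hb(x)+\eta S(x)\xi$. The bound $|F'|\le1+C\eta$ is useless over
$T/\eta^2$ steps. In mean square, however, the term of order $\eta$ disappears:
$\E F'^2=(1+hb')^2+hS'^2\le1+Ch$. By Cauchy--Schwarz,
\[
\big|(\E\,\varphi\circ F)'\big|^2=\big|\E[F'\,\varphi'(F)]\big|^2\le(1+Ch)\,\E|\varphi'(F)|^2,
\]
and this can be iterated $T/h$ times.

The same line handles higher derivatives. The chain rule acts \emph{linearly} on the vector
$(\varphi,\varphi',\dots,\varphi'''')$, through a matrix equal to the identity, plus a centered
term of order $\eta$, plus a term of order $h$. No induction on the order of the derivative is
needed.

\subsection{The Approximation Theorem}

Fix $\sigma_0,c_1,c_2>0$ and $\epsilon_0\ge0$. For $h<\min(1,T,\frac1{2c_2})$, set
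\[
\sigma=\sigma_0/\eta,\qquad \epsilon=\epsilon_0/\eta,\qquad \beta_i=1-c_ih,\qquad
u_k=v_k/\sigma^2 .
\]
The state is $x_k=(\theta_k,u_k)$ for RMSprop and $x_k=(\theta_k,m_k,u_k)$ for Adam. Both
preconditioners are values of
\[
\psi(a_1,a_2,u)=\frac{\sqrt{a_2}}{a_1\,(\sigma_0\sqrt u+\epsilon_0\sqrt{a_2})}.
\]

\begin{definition}[SDEs of \citealp{malladi}]\label{def:sde}
In both SDEs, $du_t=c_2(\diag\Sigma(\theta_t)-u_t)\,dt$. For RMSprop, $X_t=(\theta_t,u_t)$,
$\psi_t(u)=\psi(1,1,u)$, and
\[
d\theta_t=-\psi_t(u_t)\odot\big(\nabla f(\theta_t)\,dt+\sigma_0\Sigma^{1/2}(\theta_t)\,dW_t\big).
\]
For Adam, $X_t=(\theta_t,m_t,u_t)$, $\psi_t(u)=\psi(1-e^{-c_1t},1-e^{-c_2t},u)$, and
\[
d\theta_t=-\psi_t(u_t)\odot m_t\,dt,\qquad
dm_t=c_1(\nabla f(\theta_t)-m_t)\,dt+c_1\sigma_0\Sigma^{1/2}(\theta_t)\,dW_t .
\]
The Brownian motion $W$ is independent of the algorithm.
\end{definition}

\begin{theorem}[Theorems C.2 and D.2 of \citealp{malladi}]\label{thm:main}
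Let the oracle be admissible, and fix $x_0$ with all coordinates of $u_0$ positive. Let $t_0=0$
for RMSprop, and fix any $t_0>0$ for Adam. Put $k_0=\lceil t_0/\eta^2\rceil$ and start the SDE
at $X_{t_0}=x_{k_0}$. For each $g\in G^4$ there is a constant $C$, independent of $\eta$, with
\[
\big|\E g(x_n)-\E g(X_{n\eta^2})\big|\le C\eta^2
\qquad\text{for all } k_0\le n\le\lfloor T/\eta^2\rfloor .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Let $U_k(x)$ be the mean of $g$ at step $n$ for the coin-flip Euler chain started from $x$ at
step $k$. The warm-up computation bounds four derivatives of $U_k$ by $Ce^{C\br x}$. Outside a
negligible event, the algorithm and the SDE both have bounded exponential moments, so this
growth is harmless. Their increments match those of the Euler chain in three moments, up to
$\cO(h^2)$. Hence the mean of $U_k$ along either process moves by at most $Ch^2$ per step.
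The complete proof is in Appendices~\ref{app:compare} and~\ref{app:verify}.
\end{proof}

\begin{remark}[The hypotheses]
The requirements $g\in G^4$ and $u_0>0$ are those of \citet{malladi}, who impose them in
Theorem B.2 and in Appendices C and D. Neither can simply be omitted. Take RMSprop with $d=1$
and $\Sigma\equiv0$. If $f\equiv0$, $h=T/N$ and $g=\one\{u\ge e^{-c_2T}u_0\}$, the error at
step $N$ is $1$. If $f(\theta)=\theta$, $u_0=0$ and $\epsilon_0>0$, then $\theta_k$ moves at
speed $(\epsilon_0+\eta(1-\beta_2^k)^{1/2})^{-1}$ and the SDE at speed $\epsilon_0^{-1}$, so
the error has order $\eta$.
\end{remark}

\begin{remark}[The drift is not Lipschitz]\label{rem:gap}
Lemmas C.6 and D.5 of \citet{malladi} assert that the drifts are Lipschitz once $\sqrt u$ is
smoothed near $0$. But the $u$-derivative of the $\theta$-drift has entries
$-\psi_t'(u_i)m_i$ for Adam and $-\psi_t'(u_i)\partial_if(\theta)$ for RMSprop. The first is
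always unbounded, and the second is unbounded whenever $\partial_i f$ is. This is the only
reason for the exponential weights below.
\end{remark}

\section{Conclusion}

The SDE approximations for RMSprop and Adam need no theory of stochastic flows or Kolmogorov
equations. All the required smoothness can be read off an Euler chain with finitely many
outcomes. The comparison theorem uses nothing about an optimizer beyond moment bounds and three
conditional moments of its increments, so it may shorten the analysis of other adaptive methods
as well.

\appendix

\section{Comparison Theorem}\label{app:compare}

We consider processes $(x_k)_{0\le k\le N}$ in $\R^D$ that start at a fixed point and are
adapted to a filtration $(\cF_k)$. Write $\E_k=\E[\,\cdot\mid\cF_k]$ and
$\Delta_k=x_{k+1}-x_k$. To accommodate the large early steps of Adam, put
$\delta_k=\eta/\sqrt{k+1}$ for $k<N$. Then
\begin{equation}\label{eq:delta}
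h/\sqrt T\le\delta_k\le\eta,\qquad \sum_{k<N}\delta_k\le2\sqrt T .
\end{equation}

\begin{theorem}\label{thm:compare}
Let $0\le k_0\le N$, and let $b_k:\R^D\to\R^D$ $(k_0\le k<N)$ and $S:\R^D\to\R^{D\times d}$ be
$C^4$. Let $(x_k)$ and $(x_k')$ be adapted processes that coincide for $k\le k_0$. Suppose that
the coefficients satisfy Condition (1) and that each process satisfies Conditions (2) and (3).
\begin{enumerate}
\item[(1)] For some integer $q\ge1$ and for $j=2,3,4$,
\[
|b_k|+|\nabla b_k|\le C\br x,\qquad |S|+|\nabla S|\le C,\qquad
|\nabla^jb_k|+|\nabla^jS|\le C\br x^{2q}.
\]
\item[(2)] $x_k=\cO(1)$ and $\Delta_k=\cO(\eta)$ for all $k$, and for $k<k_0$,
\begin{equation}\label{eq:early}
|\E_k\Delta_k|\le\delta_k\big(C\br{x_k}+\cO(\eta)\big),\qquad
\E_k|\Delta_k|^2\le\delta_k\big(C+\cO(\eta)\big).
\end{equation}
\item[(3)] For $k_0\le k<N$,
\[
\E_k\Delta_k=hb_k(x_k)+\cO(h^2),\quad
\E_k\Delta_k^{\otimes2}=hSS^\top(x_k)+\cO(h^2),\quad
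\E_k\Delta_k^{\otimes3}=\cO(h^2).
\]
\end{enumerate}
Then for each $g\in G^4$ we have $|\E g(x_n)-\E g(x_n')|\le Ch$ for all $k_0\le n\le N$.
\end{theorem}

\subsection{Proof for Theorem~\ref{thm:compare}}

The first lemma says that a small centered perturbation barely increases an exponential weight.

\begin{lemma}\label{lem:weight}
Let $0\le\lambda\le\Lambda$ and $K\ge1$, and put $C=(\Lambda+\Lambda^2)e^{\Lambda K}$. For every
$x\in\R^D$ and every centered random vector $\zeta$,
\[
\E\big[e^{\lambda\br{x+\zeta}}\one\{|\zeta|\le K\}\big]\le
e^{\lambda\br x}\big(1+C\,\E|\zeta|^2\big).
\]
\end{lemma}

\begin{proof}
Let $V=e^{\lambda\br\cdot}$. Its gradient has norm at most $\lambda V$, and its Hessian has
operator norm at most $(\lambda+\lambda^2)V$. Hence
\[
V(x+\zeta)\one\{|\zeta|\le K\}\le V(x)+\nabla V(x)\cdot\zeta+CV(x)|\zeta|^2 .
\]
Indeed, for $|\zeta|\le K$ this is Taylor's theorem, and for $|\zeta|>K$ the right side is
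nonnegative. Take expectations.
\end{proof}

Now fix $g$ and $n$. Let $\xi$ be uniform on $\{-1,1\}^d$, write $\E_\xi$ for the average over
its $2^d$ values, and define
\[
F_k(x)=x+hb_k(x)+\eta S(x)\xi,\qquad U_n=g,\qquad U_k=\E_\xi[U_{k+1}\circ F_k]
\quad(k_0\le k<n).
\]
Each $U_k$ is a finite average of compositions of $C^4$ maps, so it is $C^4$. The next lemma is
the main step.

\begin{lemma}\label{lem:deriv}
Under Condition (1), $|\nabla^jU_k(x)|\le Ce^{C\br x}$ for $0\le j\le4$ and $k_0\le k\le n$.
\end{lemma}

\begin{proof}
Let $\rho(x)=\br x^{2q}$, and collect the weighted derivatives of a function $\varphi$ into one
vector $J\varphi=(\rho^{-j}\nabla^j\varphi)_{0\le j\le4}$. Write $F=F_k$ and $w(x)=F(x)-x$, and
define $Y=(Y_0,\dots,Y_4)$ by
\[
Y_0=\frac{\br{F}^2}{\br x^2}-1=\frac{2x\cdot w+|w|^2}{\br x^2},\qquad
Y_l=\rho^{1-l}\,\nabla^lw\quad(1\le l\le4).
\]
Put $s=h\br x\ge\eta^2$. Since $w=hb_k+\eta S\xi$ and $\xi$ is centered, Condition (1) gives
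\begin{equation}\label{eq:Y}
|Y|\le C(\eta+s),\qquad |\E_\xi Y|\le Cs .
\end{equation}

By the chain rule, $\nabla^j(\varphi\circ F)$ is a sum of contractions of $(\nabla^i\varphi)(F)$
with tensors $\nabla^{l_1}F,\dots,\nabla^{l_i}F$, where $l_a\ge1$ and $l_1+\dots+l_i=j$. In each
term, distribute the weight as
\[
\rho^{-j}=\rho(F)^{-i}\,(1+Y_0)^{qi}\prod_{a=1}^i\rho^{1-l_a}.
\]
As $\nabla F=\mathrm{Id}+Y_1$ and $\rho^{1-l}\nabla^lF=Y_l$ for $l\ge2$, this shows that
\[
J(\varphi\circ F)=M(Y)\,(J\varphi)(F),
\]
where the matrix $M$ is a polynomial in $Y$ that depends only on $D$ and $q$. Also
$M(0)=\mathrm{Id}$, since $Y=0$ is the case of the identity map.

For a unit vector $e$, the polynomial $|M(Y)^\top e|^2$ thus has constant term $1$. Its
coefficients are bounded uniformly in $e$, and its degree is at most some fixed $r\ge2$. By
\eqref{eq:Y},
\[
\E_\xi|M(Y)^\top e|^2\le1+C\big(|\E_\xi Y|+\E_\xi|Y|^2+\E_\xi|Y|^r\big)
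\le1+C(s+s^r)\le\exp(Ls)
\]
for a constant $L$. Apply Cauchy--Schwarz to
$e\cdot JU_k=\E_\xi[(M(Y)^\top e)\cdot(JU_{k+1})(F)]$ and maximize over $e$:
\begin{equation}\label{eq:key}
|JU_k(x)|^2\le\exp(Lh\br x)\;\E_\xi\big|(JU_{k+1})(F_k(x))\big|^2 .
\end{equation}

It remains to iterate. Enlarge $L$ so that $\br{x+hb_k(x)}\le(1+Lh)\br x$. Define $\lambda_n=1$
and $\lambda_k=(1+Lh)\lambda_{k+1}+Lh$, so that $\lambda_k+1=2(1+Lh)^{n-k}\le2e^{LT}$. Suppose
that $|JU_{k+1}|^2\le\alpha\,e^{\lambda_{k+1}\br\cdot}$. Use \eqref{eq:key} and then
Lemma~\ref{lem:weight} at the point $x+hb_k(x)$, with the bounded vector $\zeta=\eta S(x)\xi$.
This gives $|JU_k|^2\le(1+Ch)\,\alpha\,e^{\lambda_k\br\cdot}$. We start from
$|Jg|^2\le Ce^{\br\cdot}$ and take at most $T/h$ steps, so $|JU_k|^2\le Ce^{C\br\cdot}$.
Finally, $|\nabla^jU_k|\le\rho^4|JU_k|$.
\end{proof}

Gradient noise need not have exponential moments. The iterates do have them once a negligible
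event is removed.

\begin{lemma}\label{lem:tails}
Under Conditions (1)--(3), there are indicators $I_0\ge I_1\ge\dots\ge I_N$, with $I_k$
measurable for $\cF_k$, such that $1-I_k=\cO(h^2)$ and $I_ke^{\lambda\br{x_k}}=\cO(1)$ for each
fixed $\lambda>0$.
\end{lemma}

\begin{proof}
By Conditions (1) and (3) and by \eqref{eq:delta}, the bounds \eqref{eq:early} hold for
$k\ge k_0$ too. With $C$ as in \eqref{eq:early}, let $K=C+1$, $\zeta_k=\Delta_k-\E_k\Delta_k$,
and
\[
\Omega_k=\big\{|\E_k\Delta_k|\le K\delta_k\br{x_k},\ \ \E_k|\Delta_k|^2\le K\delta_k\big\}
\in\cF_k .
\]
Set $I_0=1$ and $I_{k+1}=I_k\one_{\Omega_k}\one\{|\zeta_k|\le1\}$. If $I_N=0$, then one of $3N$
variables of size $\cO(\eta)$ exceeds $1$. By Markov's inequality this has probability at most
$C_pN\eta^p$ for every $p$. Hence $1-I_k=\cO(h^2)$.

Given $\lambda$, let $\lambda_k=\lambda\prod_{j=k}^{N-1}(1+K\delta_j)$, which lies in
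$[\lambda,\lambda e^{2K\sqrt T}]$. On $\Omega_k$ we have
$\br{x_k+\E_k\Delta_k}\le(1+K\delta_k)\br{x_k}$ and $\E_k|\zeta_k|^2\le K\delta_k$. So
Lemma~\ref{lem:weight}, applied conditionally, gives
\[
\E_k\big[I_{k+1}e^{\lambda_{k+1}\br{x_{k+1}}}\big]\le
(1+C_\lambda\delta_k)\,I_ke^{\lambda_k\br{x_k}} .
\]
By \eqref{eq:delta}, $\E[I_ke^{\lambda\br{x_k}}]$ is bounded. As $\lambda$ is arbitrary, so is
every $L^p$ norm.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:compare}]
Let $I_k$ be the product of the indicators that Lemma~\ref{lem:tails} gives for the two
processes. For $k_0\le k<n$, let $P_k(w)$ be the cubic Taylor polynomial of
$w\mapsto U_{k+1}(x_k+w)$ at $0$. By Lemmas~\ref{lem:deriv} and~\ref{lem:tails}, the
coefficients of $I_kP_k$ are $\cO(1)$, and they are $\cF_k$-measurable. By
Lemma~\ref{lem:deriv} and the convexity of $\br\cdot$,
\[
|U_{k+1}(x_k+w)-P_k(w)|\le C\big(e^{C\br{x_k}}+e^{C\br{x_k+w}}\big)|w|^4 .
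\]
Apply this to $w=\Delta_k$ and to the Euler increment $w_k=hb_k(x_k)+\eta S(x_k)\xi$, which
satisfies $|w_k|\le C\eta\br{x_k}$. Since $I_k-I_{k+1}=(1-I_{k+1})I_k$ and
$1-I_{k+1}=\cO(h^2)$, we get
\begin{align*}
I_{k+1}U_{k+1}(x_{k+1})&=I_{k+1}P_k(\Delta_k)+\cO(h^2)=I_kP_k(\Delta_k)+\cO(h^2),\\
I_kU_k(x_k)&=I_k\,\E_\xi P_k(w_k)+\cO(h^2).
\end{align*}
Because $\E_\xi\xi\xi^\top=\mathrm{Id}$ and the odd moments of $\xi$ vanish, the first three
moments of $w_k$ under $\E_\xi$ are $hb_k(x_k)$, $hSS^\top(x_k)+\cO(h^2)$ and $\cO(h^2)$. By
Condition (3), the two lines therefore have expectations within $Ch^2$ of each other. Sum over
$k$ and use $(1-I_n)g(x_n)=\cO(h^2)$:
\[
\big|\E g(x_n)-\E[I_{k_0}U_{k_0}(x_{k_0})]\big|\le Ch .
\]
The same bound holds for $x'$, and $x'_{k_0}=x_{k_0}$.
\end{proof}

\section{RMSprop and Adam SDE Proof}\label{app:verify}

We now prove Theorem~\ref{thm:main}. We may assume $k_0\le N$.

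First we remove the singularity of the square root. Since $c_2h\le\frac12$, we have
$u_k\ge\beta_2^ku_0\ge e^{-2c_2T}u_0$ for $k\le N$. The linear equation for $u_t$ gives
$u_t\ge e^{-c_2T}u_{k_0}$ on $[t_0,T]$, whatever $\theta_t$ does. So in both processes all
coordinates of $u$ are at least $u_*=e^{-3c_2T}\min_iu_{0,i}$. In the definition of $\psi$,
replace $\sqrt u$ by a smooth positive function on $\R$ that equals $\sqrt u$ for $u\ge u_*$
and is constant for $u\le0$. This changes neither process. Now $\psi$ and all its derivatives
are bounded on $[c,1]^2\times\R$ for each $c>0$, and $\psi(a_1,a_2,u)\le C\sqrt{a_2}/a_1$.

Write the SDE as $dX_t=b(t,X_t)\,dt+S(X_t)\,dW_t$, where $S(x)=A(x)\Sigma^{1/2}(\theta)$ and
\[
A(x)z=(-\sigma_0\psi(1,1,u)\odot z,\ 0)\ \text{ for RMSprop},\qquad
A(x)z=(0,\ c_1\sigma_0z,\ 0)\ \text{ for Adam}.
\]
For $k\ge k_0$, put $t_k=t_0+(k-k_0)h$, $b_k=b(t_k,\cdot)$ and $x_k'=X_{t_k}$. Note that
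$0\le kh-t_k<h$. For $k<k_0$, put $x_k'=x_k$. Let $\cF_k$ be generated by $z_0,\dots,z_{k-1}$
and, if $k>k_0$, by the increments of $W$ on $[t_0,t_k]$.

With $\nabla f=\nabla f(\theta_k)$ and $\hat\psi_k=\psi(1-\beta_1^{k+1},1-\beta_2^k,u_k)$, the
updates read
\begin{equation}\label{eq:updates}
\begin{aligned}
\text{both:}&& u_{k+1}-u_k&=c_2h\big((z_k+\eta\nabla f/\sigma_0)^2-u_k\big),\\
\text{RMSprop:}&& \theta_{k+1}-\theta_k&=-\psi(1,1,u_k)\odot(h\nabla f+\eta\sigma_0z_k),\\
\text{Adam:}&& m_{k+1}-m_k&=c_1h(\nabla f-m_k)+\eta c_1\sigma_0z_k,\\
&& \theta_{k+1}-\theta_k&=-h\hat\psi_k\odot m_{k+1}.
\end{aligned}
\end{equation}
We check the three conditions of Theorem~\ref{thm:compare} for $(x_k)$ and $(x_k')$.

\subsection{Verifying Condition (1)}

On $[t_0,T]$, the function $\psi_t(u)$ is bounded, with bounded derivatives in $(t,u)$. The
functions $\nabla f$, $m$ and $u$ are Lipschitz, and $\Sigma^{1/2}$ and $\Sigma$ are bounded and
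Lipschitz. All their derivatives up to order $4$ grow at most polynomially. The product rule
gives Condition (1). It also shows that $\partial_tb$ grows at most linearly.

\subsection{Verifying Condition (2)}

\paragraph{The algorithms.}
For $k<N$ we have $1-\beta_2^k\le c_2kh$ and
$1-\beta_1^{k+1}\ge1-e^{-c_1(k+1)h}\ge(k+1)h/C$. Therefore $h|\hat\psi_k|\le C\delta_k$.

Let $y=\theta$ for RMSprop and $y=(\theta,m)$ for Adam, and let $w=y_{k+1}-y_k$. By
\eqref{eq:updates}, \eqref{eq:delta} and bounded moments,
\[
|\E_kw|\le C\delta_k\br{y_k},\qquad \E_k|w|^p\le C_p\eta^p\br{y_k}^p\quad(p\ge2).
\]
Taylor's theorem gives
$\br{y+w}^p\le\br y^p+p\br y^{p-2}\,y\cdot w+C_p(\br y^{p-2}|w|^2+|w|^p)$. Hence
$\E_k\br{y_{k+1}}^p\le(1+C_p\delta_k)\br{y_k}^p$, so $y_k=\cO(1)$, and then $z_k=\cO(1)$. Next,
$u_k$ is a convex combination, with deterministic weights, of $u_0$ and the variables
$(z_j+\eta\nabla f(\theta_j)/\sigma_0)^2=\cO(1)$. Thus $x_k=\cO(1)$, and \eqref{eq:updates}
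gives $\Delta_k=\cO(\eta)$.

The bounds \eqref{eq:early} concern only Adam. The first follows from the bound on $\E_kw$ and
from $\E_k[u_{k+1}-u_k]=c_2h(\diag\Sigma(\theta_k)-u_k)+\cO(h^2)$. For the second, the blocks
$\theta$, $m$ and $u$ contribute $\delta_k^2\,\cO(1)$,
$c_1^2\sigma_0^2h\Tr\Sigma(\theta_k)+\cO(h^2)$ and $\cO(h^2)$ to $\E_k|\Delta_k|^2$. It remains
to use \eqref{eq:delta} and the boundedness of $\Sigma$.

\paragraph{The SDEs.}
We use the standard existence theorem \citep[Sections 2.3--2.4]{mao}. Suppose that the
coefficients are locally Lipschitz and of linear growth, uniformly on $[t_0,T]$, and that
$X_{t_0}\in L^p$, $p\ge2$, is independent of $W$. Then there is a unique solution, and
\[
\|X_t-X_s\|_{L^p}\le C_p\,(1+\|X_{t_0}\|_{L^p})\,|t-s|^{1/2}\qquad(s,t\in[t_0,T]).
\]
As $X_{t_0}=x_{k_0}=\cO(1)$, this gives $X_t=\cO(1)$ and $x_{k+1}'-x_k'=\cO(\eta)$ for
$k\ge k_0$. The steps with $k<k_0$ are those of the algorithm.

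\subsection{Verifying Condition (3)}

\paragraph{The algorithms.}
Let $k\ge k_0$. Define $R_k$ by
\[
\Delta_k=\eta A(x_k)z_k+hB_k+R_k,\qquad
B_k=b_k(x_k)+c_2\big(0,\ z_k^2-\diag\Sigma(\theta_k)\big),
\]
where the last vector is supported on the $u$-block. By \eqref{eq:updates}, the only nonzero
blocks of $R_k$ are the $u$-block and, for Adam, the $\theta$-block. They equal
\[
\frac{2c_2\eta^3}{\sigma_0}\,z_k\odot\nabla f+\frac{c_2h^2}{\sigma_0^2}(\nabla f)^2
\qquad\text{and}\qquad
-h\big(\hat\psi_k-\psi_{t_k}(u_k)\big)\odot m_k-h\hat\psi_k\odot(m_{k+1}-m_k).
\]
For $j\in\{k,k+1\}$ we have $|\beta_i^j-e^{-c_ijh}|\le j\,|\beta_i-e^{-c_ih}|\le Ch$,
$|jh-t_k|\le2h$ and $1-\beta_i^j\ge1-e^{-c_it_0}$. So for Adam,
$|\hat\psi_k-\psi_{t_k}(u_k)|\le Ch$. In both cases, then, $R_k=\cO(\eta^3)$ and
$\E_kR_k=\cO(h^2)$. Writing $A=A(x_k)$ and expanding,
\begin{align*}
\E_k\Delta_k&=hb_k(x_k)+\cO(h^2),\\
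\E_k\Delta_k^{\otimes2}&=hSS^\top(x_k)+\eta^3\,\E_k[Az_k\otimes B_k+B_k\otimes Az_k]+\cO(h^2),\\
\E_k\Delta_k^{\otimes3}&=\eta^3\,\E_k(Az_k)^{\otimes3}+\cO(h^2).
\end{align*}
Each entry of the two factors of $\eta^3$ is a linear combination, with $\cO(1)$ coefficients,
of first and third conditional moments of $z_k$. The first moments vanish. The third are
$\cO(\eta)$ by low skewness, since $1/\sigma=\eta/\sigma_0$. This proves Condition (3).

\paragraph{The SDEs.}
Let $\cL=\partial_t+b\cdot\nabla+\frac12\Tr(SS^\top\nabla^2)$. Suppose that $\varphi(t,x)$ is
$C^{1,2}$ and that $\varphi$, $\partial_t\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ grow at
most polynomially in $x$. For $t_k\le t\le\min(t_k+h,T)$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\E_k\varphi(t,X_t)-\varphi(t_k,x_k')=\int_{t_k}^t\E_k\,\cL\varphi(\tau,X_\tau)\,d\tau=\cO(h).
\end{equation}
If $\varphi$ is a monomial in $x$, then \eqref{eq:ito} also applies to $\cL\varphi$. Inserting
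the result into the integral yields
\[
\E_k\varphi(x_{k+1}')=\varphi(x_k')+h\,\cL\varphi(t_k,x_k')+\cO(h^2).
\]
By linearity this extends to $\varphi(x)=(x-x_k')^{\otimes j}$, whose coefficients are
$\cF_k$-measurable and $\cO(1)$. For $j=1,2,3$, the value $\cL\varphi(t_k,x_k')$ is
$b_k(x_k')$, $SS^\top(x_k')$ and $0$ respectively. This is Condition (3).

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Theorem~\ref{thm:compare} gives $|\E g(x_n)-\E g(X_{t_n})|\le Ch$ for $k_0\le n\le N$. Since
$0\le nh-t_n<h$, \eqref{eq:ito} with $\varphi=g$ gives $|\E g(X_{nh})-\E g(X_{t_n})|\le Ch$.
Add the two bounds and recall that $h=\eta^2$.
\end{proof}

\begin{remark}
One may instead start Adam at step $k_0$ from a fixed state with $u>0$. The same proof covers
this case: hold $x_k$ equal to that state for $k<k_0$.
\end{remark}

\end{document}
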